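# Keeping All Initial Links Can Cost a Power of the Swarm Size in Swarm Tracking of a Time-Varying Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how close $N$ agents in $\mathbb R^m$, $m\ge2$, can stay to the minimizer of a time-varying team cost. The agents keep a safety distance $d$, and every initial link stays shorter than the sensing radius $R=Kd$. Collision avoidance alone permits an error of order $dN^{1/m}$. For every $K\ge2$ we construct a connected initial configuration, with spacing at least $R/2$, from which every algorithm leaves some agent with error at least $dK^{-C}N^{1/m+K^{-C}}$. Here $C$ depends only on $m$. Conversely, for large $K$, the asymptotic error $CdN^{1/m+CK^{-m}}$ is attained from every connected configuration with that spacing. The upper bound uses a centrally computed plan and quadratic costs with a common scalar Hessian and bounded differences. In this setting the optimal worst-case exponent is therefore $1/m+K^{-\Theta(1)}$.

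## I. Introduction

In swarm tracking, agents follow a reference while staying connected and avoiding collisions [3], [4]. Rahili, Ren and Ghapani [1] take the reference to be the minimizer $x^*(t)$ of a sum of local costs. Their potential functions, taken from [4], keep every initial link shorter than $R$. They drive the center of the swarm to $x^*(t)$ and deduce the individual error bound $NR$. Later work treats wider classes of costs and constraints [2], [5]. Experiments on dispersion indicate that preserved links strongly restrict the shapes a swarm can reach [6].

With a safety distance $d$, a volume count shows that $NR$ cannot be improved beyond order $dN^{1/m}$. Whether this order is attainable is related to a question of Feige: can every set of $n^m$ lattice points be mapped bijectively onto $\{1,\dots,n\}^m$ with a bounded Lipschitz constant? Dymond, Kaluža and Kopecká [7] answered no, building on [8], [9], and Dymond [10] gave upper bounds for random sets. However, the theorem of [7] requires the target to be filled exactly. It does not exclude gathering into a cube of twice the side.

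In this paper we show that, for every fixed ratio $K=R/d$, preserving the links can cost a power of $N$. We also show that this power is $O(K^{-m})$ for well-spaced initial configurations.

Several ideas are borrowed. Bishop [11] used a carpet with very small holes to force rectifiable curves in quasiconformal images. Working where the stretch is almost maximal comes from [8], [9]. Working where the multiplicity is maximal comes from [12], [7]. The flatness estimate is that of Jones [13]. The new ingredient is a union of carpets whose holes are needles aligned with an unknown curve. The direction of the curve is encoded at a small rate, much as in a zooming quantizer [14]. The upper bound combines folding, used for another purpose in [16], with random shifts in the spirit of [15].

Section II collects notation and standard facts. Section III proves the lower bound. Section IV gives the algorithm, and Section V discusses the scope of the results.

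## II. Notations and Preliminaries

The dimension $m\ge2$ is fixed. The letters $C,c$ denote positive constants that depend only on $m$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $B(y,r)$ for an open ball, and $|A|$ for Lebesgue measure or cardinality. Agents $i$ and $j$ are neighbors in the graph $\mathcal G(t)$ if $\|x_i(t)-x_j(t)\|<R$. The neighbor set of agent $i$ is $N_i(t)$.

**Definition 2.1.** Let $K=R/d\ge2$. An initial configuration is *admissible* if $\mathcal G(0)$ is connected and all distances are at least $R/2$. A motion is *safe* if all distances remain at least $d$ and all edges of $\mathcal G(0)$ remain shorter than $R$.

Let $F:\mathbb R^m\to\mathbb R^m$ be 1-Lipschitz, let $\Omega$ be bounded and open, and let $B$ be a connected open set disjoint from $F(\partial\Omega)$. A *component over* $B$ is a component $U$ of $\Omega\cap F^{-1}(B)$. It has a Brouwer degree $\deg U$, and it is called a *sheet* if $\deg U\neq0$. The number of sheets over $B$ is $\mu(B)$.

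**Lemma 2.2** [17]. A sheet over $B$ maps onto $B$. If $B'\subset B$ is open and connected, then $\deg U$ is the sum of the degrees of the components over $B'$ contained in $U$. For Borel $A\subset B$,
$$\int_{U\cap F^{-1}(A)}\det DF=|A|\deg U.$$
The rows of $\operatorname{cof}DF$ are divergence-free as distributions.

In particular $\mu(B')\ge\mu(B)$. When equality holds, inclusion is a bijection between the sheets over $B'$ and those over $B$.

**Lemma 2.3** (local lemma, [18]). Suppose each of finitely many events has probability at most $1/10$ and is mutually independent of all but two of the others. Then with positive probability none occurs.

**Lemma 2.4** (cf. [13]). Let $X$ be a Lipschitz map from an interval to a Euclidean space. For a dyadic subinterval $J$, let $\theta(J)|J|$ be the uniform distance on $J$ between $X$ and its affine interpolant at the endpoints of $J$. Then $\sum_J\theta(J)^2|J|\le C\int\|X'\|^2$.

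*Proof.* Let $\delta(J)$ be the norm of the difference between the means of $X'$ on the two halves of $J$. Orthogonality gives $\sum\delta(J)^2|J|\le4\int\|X'\|^2$. Successive midpoint interpolation gives $\theta(J)\le\sum_{t\ge0}2^{-t}\max\delta(J')$, where $J'$ ranges over dyadic subintervals of $J$ of length $2^{-t}|J|$. By Cauchy–Schwarz,
$$\theta(J)^2|J|\le C\sum_t2^{-t/2}\sum_{J'}\delta(J')^2|J'|.$$
Summing over $J$ proves the claim. ∎

## III. A Lower Bound on the Tracking Error for Arbitrary Dynamics

**Theorem 3.1.** For every $K\ge2$ and $N\ge2$ there is an admissible configuration of $N$ agents such that every safe motion satisfies
$$\max_i\|x_i(t)-y\|\ge d\,K^{-C}N^{1/m+K^{-C}}$$
for all $t\geq 0$ and all $y\in\mathbb R^m$.

Taking $y=x^*(t)$ gives a bound for all costs, dynamics and controllers. We first construct a sparse set. We then show that a Lipschitz map which does not crowd this set at the unit scale cannot crowd it at any scale.

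### A. The initial configuration

Given $M\ge1$, let $T$ be a power of two in $[C_0M^{m+1},2C_0M^{m+1}]$. Put
$$b=T^\kappa,\qquad L=Tb^m,\qquad w_j=b^j,\qquad r_j=T^3w_j.$$
The integer $\kappa=\kappa(m)$ is chosen large, and then $C_0=C_0(m)$ is chosen large. Until the last paragraph of the proof of Theorem 3.1, the constants $C$ depend on neither. In particular, each quantity $T^C/b$ below can be made smaller than any prescribed power of $1/T$.

For each $k\ge1$ fix a maximal $2^{-k}$-separated set of unit vectors. For each $v$ in this set, fix a half-open rectangular box with one edge $2^kv$ and the other edges of length one. This box is the *shape* of depth $k$ and direction $v$. The only shape of depth $0$ is the *cubic* shape $[0,1)^m$.

Each shape tiles $\mathbb R^m$ as a grid with a vertex at the origin. Dilating this grid by $w_j$ gives the *tiles of level* $j$. A tile of level $j\ge1$ splits into $b^m$ tiles of level $j-1$ and the same shape. We designate one of them as its *hole*.

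**Definition 3.2.** Fix $n\ge1$. The only *live* tile of level $n$ is $[0,w_n)^m$. A live tile of level $j\ge1$, depth $k$ and direction $v$ makes the following tiles of level $j-1$ live.

1. *Stay:* its $b^m-1$ subtiles other than the hole.
2. *Switch:* every tile that meets it and whose depth $k'$ and direction $v'$ satisfy both conditions below.
   - Either $k'<k$, or $L$ divides $j$ and $k'\le k+1$.
   - If $k,k'\ge1$, then $\|v-v'\|\le b2^{-k'}$.

Let $E_j$ be the union of the live tiles of level $j$.

A noncubic tile can always switch to the cubic shape. This gives the following property.

**(∗)** Let $x$ lie in a live tile of level $j\ge1$, and outside its hole if that tile is cubic. Then the cubic tile of level $j-1$ containing $x$ is live.

**Lemma 3.3.** The live tiles of level $0$ lie in $B(0,Cw_n)$. Their volumes sum to at most $w_n^{m-\alpha}$, where $\alpha=1/(2b^m\log b)$.

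*Proof.* A live tile of level $j$ has diameter at most $C(2/b)^{n-j}w_n$. This gives the first claim.

Fix an itinerary, that is, a sequence of step types and shapes. The depth rises at most $n/L$ times, by one each time. Hence there are at most $p=2n/L$ switches.

A stay multiplies the total volume by $1-b^{-m}$. A switch multiplies it by at most $C$, because the new tiles are disjoint and lie in a $C$-fold dilate of their parent.

There are at most $L^p(1+1/L)^n$ choices of switching times, $4^p$ choices of depths, and $(Cb^{m-1})^p$ choices of directions. The sum of the volumes is therefore at most
$$w_n^m\exp(-nb^{-m}+Cp\log b)\le w_n^m\exp(-n/(2b^m)),$$
since $T\ge4C\log b$ for large $C_0$. ∎

**Proposition 3.4.** Let $F:\mathbb R^m\to\mathbb R^m$ be 1-Lipschitz, with $|E_0\cap F^{-1}(Q)|\le M$ for every closed unit cube $Q$. Then, for $0\le j\le n$,
$$|E_j\cap F^{-1}(Q)|\le T|Q|\quad\text{for every closed cube }Q\text{ of side }w_j.\tag{$H_j$}$$

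All cubes in the target of $F$ are axis-parallel. The proof is by induction on $j$ and occupies the next three subsections, in which $F$ is as in the proposition.

### B. Approximate inverses

Fix a bounded open set $\Omega$ and a coordinate function $\varphi$. An open set $B$ is *$j$-clear* if it misses $F(\partial\Omega)$ and $\Omega\cap F^{-1}(B)\subset E_j$. Let $Q_j(y)$ be the open cube of side $w_j$ centered at $y$. Define
$$\Phi_j(y)=w_j^{-m}\int_{\Omega\cap F^{-1}(Q_j(y))}\varphi\det DF,\qquad
\nu(A)=\int_{\Omega\cap F^{-1}(A)}(\operatorname{cof}DF)\nabla\varphi .$$
For smooth $f$ with compact support off $F(\partial\Omega)$, the last part of Lemma 2.2 gives
$$\int_\Omega(\nabla f)(F)\,\varphi\det DF=-\int f\,d\nu.$$
Hence, wherever the closure of $Q_j(y)$ misses $F(\partial\Omega)$, the function $\Phi_j$ is locally Lipschitz and
$$\nabla\Phi_j(y)=\nu(Q_j(y))/w_j^m\quad\text{almost everywhere.}$$
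Also, the total variation of $\nu$ on $A$ is at most $|\Omega\cap F^{-1}(A)|$.

**Lemma 3.5.** Suppose $(H_j)$ holds and $r\ge w_j$.

(a) Suppose the $2r$-neighborhood of a path of length $a\ge0$ is $j$-clear. Then each component over its $r$-neighborhood has diameter at most $CT(a+r)$.

(b) A $j$-clear set $B(y,r)$ or $Q_j(y)$ has at most $CT$ sheets, and at most $CM$ if $j=0$.

(c) Let $B(y,2r)$ be $j$-clear. Let $Q_i(y')\subset B(y,r)$ be $i$-clear, with $(H_i)$ valid. Choose a point $x_U$ in each sheet $U$ over $B(y,r)$. Then
$$\Big|\Phi_i(y')-\sum_U\varphi(x_U)\deg U\Big|\le CT^2r.$$

*Proof.* (a) A component of diameter $\delta$ contains the centers of at least $c\delta/r$ disjoint balls of radius $r$. These balls map into the $2r$-neighborhood, so they miss $\partial\Omega$ and lie in $E_j$. By $(H_j)$ their total volume is at most $CT(a+r)r^{m-1}$.

(b) Each sheet contains a ball of radius $r$, respectively $w_j/2$, around a preimage of $y$. Compare volumes.

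(c) On each component over $B(y,r)$, replace $\varphi$ by one of its values and apply Lemma 2.2. By (a), this changes $\varphi$ by at most $CTr$. The region of integration has volume at most $Tw_i^m$. ∎

Let $D$ be a connected open set that misses $F(\partial\Omega)$, with sheets $U_1,\dots,U_q$. Call $y$ *$j$-simple in* $D$ if:

- $B(y,T^6w_j)$ lies in $D$ and is $j$-clear;
- $\mu(B(y',r_j))=q$ whenever $\|y'-y\|\le T^5w_j$.

In that case $U_l$ contains exactly one sheet over $B(y,r_j)$. Choose a preimage $X_j^l(y)$ of $y$ in this sheet. If $B(y,r_j)\subset B'\subset D$ with $B'$ open and connected, then $U_l$ contains exactly one sheet over $B'$, and that sheet contains $X_j^l(y)$.

**Lemma 3.6.** Suppose $(H_j)$ holds and $y$ is $j$-simple in $D$. Then every $x\in\Omega$ with $\|F(x)-y\|\le r_j$ is within $T^6w_j$ of some $X_j^l(y)$.

*Proof.* Triangulate the target by simplices of diameter at most $Cr_j$, each containing a ball of radius $r_j$. Let $\chi_a$ be the hat function of the vertex $a$. Choose a point $x_W$ in each component $W$ of $\Omega\cap F^{-1}(\{\chi_a>0\})$.

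Let $C'$ be a large constant. The closure of $B^*=B(x,C'Tr_j)$ lies in $\Omega$, because its image lies in a clear ball. On this closure define
$$G(z)=\sum_a\chi_a(F(z))\,x_{W(a,z)},$$
where $W(a,z)$ is the component containing $z$. The map $G$ is continuous, and $\|G(z)-z\|\le CTr_j$ by Lemma 3.5(a). Hence $G$ has degree one at all points near $x$.

Choose such a point outside the countably many simplices spanned by at most $m$ of the points $x_W$. Its preimages lie in finitely many components $V$ over open $m$-simplices, and these components lie in $B^*$. On each $V$, the map $G$ is $F$ followed by an invertible affine map. Thus $1=\sum_V\pm\deg V$, and some $V$ is a sheet.

This $V$ contains a sheet over a ball $B(y',r_j)$ with $\|y'-y\|\le CTr_j\le T^5w_j$. That sheet lies in some $U_l$. Both it and $X_j^l(y)$ lie in the unique sheet in $U_l$ over $B(y,CTr_j)$, which has diameter at most $CT^2r_j$. Therefore $\|x-X_j^l(y)\|\le CT^5w_j\le T^6w_j$. ∎

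### C. The main estimate

Under $(H_j)$, the next bound is immediate with $CT$ in place of $CM$. The improvement to $CM$ is what closes the induction.

**Lemma 3.7.** Suppose $(H_0),\dots,(H_{j_1})$ hold. For every $\Omega$ and $\varphi$, every $j\le j_1$, and every $j$-clear cube $Q=Q_j(y)$,
$$\|\nu(Q)\|/|Q|+\mu(Q)\le CM.$$

*Proof.* Let $\Lambda\le CT$ be the supremum of the left side, with $\Omega$ and $\varphi$ fixed. For $j=0$ the left side is at most some $\Lambda_0=CM$. Suppose that $\Lambda>\Lambda_0+2$.

We will find a segment along which $\Phi_j$ increases at almost the largest possible rate. We then bend it around the holes, level by level, at very small cost. This leads to a contradiction, because the rate is strictly smaller at level $0$.

**Step 1: the initial segment.** Choose a cube $D$ whose value exceeds $\Lambda-1/b$. Its level is $h+1$ for some $h\ge0$. Put $q=\mu(D)$ and $s=\Lambda-q$. For $j\le h$, every $j$-clear cube $Q=Q_j(y)\subset D$ satisfies
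$$\|\nu(Q)\|/|Q|\le s,\qquad\text{and}\qquad\|\nu(Q)\|/|Q|\le s-1\ \text{ if }\mu(Q)>q\text{ or }j=0.\tag{1}$$

Let $e$ be a unit vector with $e\cdot\nu(D)=\|\nu(D)\|$, and put $\lambda=T^{13}w_h$. By $(H_{h+1})$, at most $CT$ live cubic tiles of level $h+1$ have images meeting $D$. Let $Z$ be the union of their holes. By (∗), $\Omega\cap F^{-1}(D)\subset E_h\cup Z$.

Let $D'$ consist of the points of $D$ farther than $2\lambda$ from $\partial D\cup F(Z)$. By Fubini's theorem,
$$\int_{D'}\frac{\Phi_h(y+\lambda e)-\Phi_h(y)}{\lambda}\,dy=\int_D\chi\;e\cdot d\nu ,$$
where $0\le\chi\le1$, and $\chi=1$ except within $4\lambda$ of $\partial D\cup F(Z)$.

This exceptional set is covered by cubes of side $w_h$ with total volume at most $T^C|D|/b$. By $(H_h)$ and $|Z|\le CTw_h^m$, the variation of $\nu$ on its part in $D$ is also at most $T^C|D|/b$. Hence some $y_0\in D'$ satisfies
$$\Phi_h(y_0+\lambda e)-\Phi_h(y_0)\ge(s-T^{-10})\lambda.\tag{2}$$

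A *$j$-block* is a closed dyadic subinterval of $[0,\lambda]$ of length $T^{12}w_j$. For $j=h,\dots,0$ we construct a union $A_j$ of $j$-blocks and a curve
$$\gamma_j(\tau)=y_0+\tau e+\eta_j(\tau),\qquad\tau\in A_j,\quad\eta_j\perp e,$$
with two properties.

- **(P1)** $\eta_j$ is continuous, is affine on each $j$-block, and satisfies $\|\eta_j'\|\le2$.
- **(P2)** The $T^6w_j$-neighborhood of $\gamma_j(A_j)$ lies in $D$ and is $j$-clear.

Start with $A_h=[0,\lambda]$ and $\eta_h=0$. Steps 2–5 pass from $j\ge1$ to $j-1$.

**Step 2: pruning.** Define the deficit
$$\Delta_j=s+(s+1)\|\eta_j'\|^2-(\Phi_j\circ\gamma_j)'.$$
By (1), $\Delta_j\ge\|\eta_j'\|^2$ and $\Delta_0\ge1$. A $j$-block in $A_j$ is *heavy* if the integral of $\Delta_j$ over it is at least $r_j/10$. On every other block in $A_j$ we have $\|\eta_j'\|\le1$.

Let $A_{j-1}$ be the union of those $j$-blocks which, together with both neighbors, lie in $A_j$ and are not heavy. We claim that $\gamma_j(\tau)$ is $j$-simple in $D$ for $\tau\in A_{j-1}$.

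Otherwise $\mu(B(y',r_j))>q$ for some $y'$ within $T^5w_j$ of $\gamma_j(\tau)$. By (1), $\|\nabla\Phi_j\|\le s-1$ on $B(y',r_j/2)$. Let $W$ be the union of the three blocks around $\tau$. Add to $\eta_j$ a tent function $\xi$ of height at most $2T^5w_j$, vanishing at the ends of $W$, so that the curve passes through $y'$.

Then $s\int\|\xi'\|^2\le w_j$. The new curve has length at most $|W|+\int_W\|\eta_j'\|^2+\int_W\|\xi'\|^2$, and at least $r_j$ of this length lies in $B(y',r_j/2)$. Estimating the increment of $\Phi_j$ along it gives $\int_W\Delta_j\ge r_j-w_j$. So one of the three blocks is heavy, a contradiction.

Write $X_j^l(\tau)=X_j^l(\gamma_j(\tau))$ for $\tau\in A_{j-1}$. Step 4 will ensure $\|\gamma_{j-1}-\gamma_j\|\le2w_j$, so the balls $B(\gamma_j(\tau),r_j)$ are nested. Whenever both terms are defined,
$$\|X_j^l(\tau)-X_{j'}^l(\tau')\|\le C_1T(|\tau-\tau'|+r_j+r_{j'}).\tag{3}$$

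To see this, take the least $p\ge\max(j,j')$ for which $\tau,\tau'$ lie in one component of $A_p$. Both points lie in a single sheet over the $r_p$-neighborhood of $\gamma_p([\tau,\tau'])$, so Lemma 3.5(a) applies. If $p>\max(j,j')$, a removed $p$-block separates $\tau$ from $\tau'$, and hence $r_p\le|\tau-\tau'|$.

**Step 3: choosing shapes.** We partition $A_{j-1}$ into a family $\mathcal P_j$ of dyadic intervals. An interval of length $2^kw_j$ has depth $k\ge0$. For each $l$ it carries a vector $V^l$ and a shape of depth $k$.

Some intervals are declared *fresh*. On a fresh interval, $V^l$ is the difference quotient of $X_j^l$ between the endpoints. If $k\geq1$, the shape has direction within $2^{-k}$ of $V^l/\|V^l\|$. Since $F\circ X_j^l=\gamma_j$ and (3) holds,
$$1\le\|V^l\|\le CT^4.$$

The family $\mathcal P_h$ consists of fresh intervals of length $w_h$. For $j<h$, take a member of $\mathcal P_{j+1}$ with depth $k$ and vectors $V^l$. Cut it into pieces of length $2^kw_j$, or of length $2^{k+1}w_j$ if $L$ divides $j+1$.

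Discard every piece whose interior misses $A_{j-1}$. Bisect a piece $J$ longer than $w_j$ unless $J\subset A_{j-1}$ and
$$\|X_j^l(\tau)-X_j^l(\tau')-(\tau-\tau')V^l\|\le T^6w_j\quad\text{for all }l\text{ and all }\tau,\tau'\in J.\tag{4}$$
Repeat these two operations until neither applies. The remaining pieces form $\mathcal P_j$. Such a piece is fresh if it came from a bisection or if $L$ divides $j+1$. Otherwise it inherits its vectors and shapes.

On a fresh piece of depth $k'\ge1$, (4) shows that $V^l$ changes by at most $T^62^{-k'}$. If the old shape is also noncubic, its direction therefore changes by at most $CT^62^{-k'}\le b2^{-k'}$. Thus every fresh shape is permitted as a switch in Definition 3.2.

By (3) and (4), each $I\in\mathcal P_j$ also has the following property.

**(S)** The set $X_j^l(I)$ is within Hausdorff distance $CT^6w_j$ of a segment of length between $|I|$ and $CT^4|I|$. If the shape is noncubic, the segment is parallel to its direction.

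A level-$j$ tile is *used by* $(I,l)$ if it has the $l$th shape of $I$ and contains a point within $T^6w_j$ of $X_j^l(I)$. Let $Y_I$ consist of the $F$-images of the vertices of the holes of these tiles, over all $l$. By (S), $|Y_I|\le P$ for a uniform bound $P=T^C$.

**Step 4: bending the curve.** We construct $\eta_{j-1}$ on $A_{j-1}$ so that
$$\operatorname{dist}(\gamma_{j-1}(I),Y_I)>T^7w_{j-1}\qquad(I\in\mathcal P_j),\tag{5}$$
$$\int_{A_{j-1}}\big(\|\eta_{j-1}'\|^2-\|\eta_j'\|^2\big)\le\mathcal E_j:=T^Cb^{-m-1}\sum_{I\in\mathcal P_j}\frac{w_j^2}{|I|}.\tag{6}$$

For $y\in Y_I$, let $\tau_y$ be the point of $I$ nearest to $e\cdot(y-y_0)$. Let $y^\perp$ be the projection of $y-y_0$ onto $e^\perp$. Put $\delta=3T^7w_{j-1}$ and $H=100P\delta$. For a curve of slope at most two, (5) follows if $\|\eta_{j-1}(\tau_y)-y^\perp\|>\delta$ for all $y\in Y_I$.

First translate $\eta_j$ by a uniform random vector in the ball of radius $w_j$ in $e^\perp$. Call $I$ *threatened* if, for some $y\in Y_I$, the translated value at $\tau_y$ is within $2H$ of $y^\perp$. This has probability at most $P(2H/w_j)^{m-1}\le T^Cb^{1-m}$. Fix a translation for which the sum of $4H^2/|I|$, over the threatened intervals and their neighbors, is at most its expectation. That expectation is at most $\mathcal E_j$.

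Give the endpoints of threatened intervals independent uniform values in $[-H,H]$, and all other endpoints the value zero. Interpolate linearly and multiply by a fixed unit vector in $e^\perp$. Call the result $\xi$, and consider adding either $\xi$ or $-\xi$.

An unthreatened interval meets its requirements for both signs. On a threatened interval, one of the two interpolation weights at $\tau_y$ is at least $1/2$. So the probability that some requirement fails for some sign is at most $4P\delta/H=1/25$. By Lemma 2.3, some $\xi$ works on all intervals with both signs.

Choose the sign for which the integrated cross term with $\eta_j'$ is nonpositive. This gives (6). Since $2H\le w_j$, we also obtain (P1), (5) and $\|\gamma_{j-1}-\gamma_j\|\le2w_j$.

**Step 5: used tiles are live.** At level $h$, a used tile is cubic and contains a point of $\Omega\cap F^{-1}(D)$ outside $Z$. It is live by (∗).

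Let $j<h$, and let a tile $t$ be used by $(I,l)$, where $I\subset I^+\in\mathcal P_{j+1}$. By (3), $t$ meets a tile $t^+$ used by $(I^+,l)$, and $t^+$ is live by induction. If $I$ is fresh, then $t$ is live by a switch. Otherwise $t$ is a subtile of $t^+$, and we must show that it is not the hole.

The long edge of $t$ is no longer than the segment in (S), and is parallel to it unless $t$ is cubic. Hence some vertex of $t$ lies within $CT^6w_j$ of $X_j^l(I)$. Its image lies within $CT^6w_j$ of $\gamma_j(I)$. By (5) for $I^+$, the tile $t$ is not the hole.

It remains to prove (P2) for $j-1$. The neighborhood in question lies inside the previous one. Let $x\in\Omega$ satisfy $\|F(x)-\gamma_{j-1}(\tau)\|<T^6w_{j-1}$, with $\tau\in I\in\mathcal P_j$. By Lemma 3.6, $x$ lies in a tile used by some $(I,l)$. If this tile is cubic, (5) excludes $x$ from its hole. So $x\in E_{j-1}$ by (∗). This completes the construction.

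**Step 6: the total cost.** Let $a_j$ be the number of heavy $j$-blocks, and put $\Sigma=\sum_{j=0}^ha_jw_j\le\lambda$. The number $z_j$ of components of $A_j$ is at most $1+\sum_{i>j}a_i$. Hence
$$\sum_{j=1}^h(z_j+z_{j-1})w_j\le C(w_h+\Sigma).\tag{7}$$

For $I\in\mathcal P_j$ put $\omega(I)=w_j/|I|$. Along a nested chain of intervals without bisections, $\omega$ halves every $L$ levels. Therefore
$$\sum_j\sum_{I\in\mathcal P_j}\omega(I)^2|I|\le CL\Big(\lambda+\sum_{I\in\mathcal B}\omega(I)^2|I|\Big),\tag{8}$$
where $\mathcal B$ is the family of members of the partitions that came from a bisection.

Let $I\in\mathcal B\cap\mathcal P_j$, and let $J$ be its dyadic parent. If $J\not\subset A_{j-1}$, then $J$ has an endpoint of $A_{j-1}$ in its interior. Each endpoint contributes at most $Cw_j$ in this way. By (7), these intervals contribute at most $C\lambda$ in total.

In the remaining case, (4) failed on $J$. Define, coordinate by coordinate,
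$$X^l(\tau)=\inf_{j,\;\tau'\in A_{j-1}}\big\{X_j^l(\tau')+C_1T(|\tau-\tau'|+r_j)\big\}.$$
By (3), $X^l$ is $CT$-Lipschitz on $[0,\lambda]$ and lies within $CT^4w_j$ of $X_j^l$ on $A_{j-1}$. Let $X=(X^1,\dots,X^q)$, and let $\bar V(I)$ be the mean of $X'$ on $I$.

Let $I^*$ be the last fresh ancestor of $I$ at an earlier level. Then $\omega(I^*)\le\omega(I)$. So the vectors tested in (4) are within $CT^4\omega(I)$ of the corresponding parts of $\bar V(I^*)$. The failure of (4) now gives
$$\omega(I)\le\theta(J)+\|\bar V(J)-\bar V(I^*)\|\le3\theta(J)+\|\bar V(I)-\bar V(I^*)\|.$$

Each $J$ occurs at most twice, so Lemma 2.4 controls the first term. For the second, put $\operatorname{Var}(I)=\int_I\|X'-\bar V(I)\|^2$. The fresh intervals with a given $I^*$ have disjoint interiors, so
$$\sum_I|I|\,\|\bar V(I)-\bar V(I^*)\|^2\le\operatorname{Var}(I^*)-\sum_I\operatorname{Var}(I).$$
These inequalities telescope. Since $\int\|X'\|^2\le CT^3\lambda$, the right side of (8) is at most $CLT^3\lambda$. With $L=Tb^m$, we conclude that
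$$\sum_j\mathcal E_j\le T^C\lambda/b.\tag{9}$$

**Step 7: the contradiction.** Lemma 3.5(c) gives $|\Phi_{j-1}\circ\gamma_{j-1}-\Phi_j\circ\gamma_j|\le CT^2w_j$ on $A_{j-1}$. Heavy blocks are removed, so (6) yields
$$\int_{A_{j-1}}\Delta_{j-1}\le\int_{A_j}\Delta_j-\frac{a_jr_j}{10}+CT^2z_{j-1}w_j+CT\mathcal E_j.$$
Every $0$-block in $A_0$ is heavy. Summing, and using (2), (7) and (9), we get
$$T^3\Sigma/10\le2T^{-10}\lambda+CT^2(w_h+\Sigma).$$
Since $\lambda=T^{13}w_h$, this implies $\Sigma\le Cw_h$.

On the other hand, every point of $[0,\lambda]$ lies, at some level, in a heavy block, a neighbor of one, or an end block of a component. By (7), $\lambda\le CT^{12}(w_h+\Sigma)\le CT^{12}w_h$. This is false for large $C_0$. ∎

### D. Proof of Proposition 3.4

The case $j=0$ is the hypothesis. Assume $(H_i)$ for $i<j$, and let $Q$ have side $w_j$. Let $\Omega$ be the union of the interiors of the live cubic tiles of level $j-1$ whose images come within $\sqrt m\,w_j$ of $Q$.

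By (∗), the closure of $\Omega$ covers $E_j\cap F^{-1}(Q)$ apart from holes of cubic tiles. It also contains the siblings of those holes. Together with $(H_{j-1})$, this gives
$$|E_j\cap F^{-1}(Q)|\le2|\Omega|\le CT|Q|.$$
It suffices to prove $|\Omega|\le CM^{m+1}|Q|$, since $C$ does not depend on $C_0$.

Put $n_1=T^{7m+3}$. Let $\Omega_i$ be the union of the level-$i$ tiles obtained from the tiles of $\Omega$ by stays only. For $i\ge j-1-n_1$,
$$|\Omega\setminus\Omega_i|\le n_1b^{-m}|\Omega|\le|\Omega|/2.$$
If $j\le n_1+1$, then $|\Omega|\le2|\Omega_0|\le CM|Q|$, and we are done.

Otherwise consider the $n_1$ levels $j-1-n_1\le i\le j-2$. Let $Z$ be the union, over these levels, of the $T^8w_i$-neighborhoods of $F(\partial\Omega\cup(\Omega\setminus\Omega_i))$. The set inside $F$ is covered by closed level-$i$ cubes of total volume at most $C(1/b+n_1b^{-m})|\Omega|$. Hence $|Z|\le T^C|Q|/b$.

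For $y\notin Z$, each ball $B(y,T^8w_i)$ is $i$-clear. Call $y$ *$i$-irregular* if $y\in Z$ or
$$\mu(B(y,w_i))>\mu(B(y,T^8w_i)).$$
By monotonicity of $\mu$ and Lemma 3.5(b), a point outside $Z$ is irregular at no more than $CT$ levels. All irregular points lie within $Cw_j$ of $Q$. We can therefore fix $i$ so that the $i$-irregular points have measure at most $CT|Q|/n_1$.

Tile the target by cubes $P$ of side $T^6w_i$. Let $D_P$ be the concentric ball of radius $T^7w_i$. Call $P$ *bad* if $D_P$ contains a ball of radius $w_i$ consisting of $i$-irregular points. The bad cubes have total volume at most $CT^{7m+1}|Q|/n_1\le|Q|/T$. By $(H_i)$, the part of $\Omega_i$ mapped into them has volume at most $|Q|$.

Suppose $P$ is not bad, and let $B(y',r_i)\subset D_P$. Some point $y$ within $w_i$ of $y'$ is not $i$-irregular, and
$$B(y,w_i)\subset B(y',r_i)\subset D_P\subset B(y,T^8w_i).$$
It follows that $D_P$ is $i$-clear and that every point of $P$ is $i$-simple in $D_P$. By Lemma 3.7, there are at most $CM$ sheets $U_l$ over $D_P$.

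Apply Lemma 3.7 again with $U_l$ in place of $\Omega$. The resulting function $\Phi_i$ is $CM$-Lipschitz on $P$. By Lemma 3.5(c), it differs from $\varphi(X_i^l(y))\deg U_l$ by at most $CT^5w_i$. Since $|\deg U_l|\ge1$ and $\varphi$ is any coordinate, $X_i^l(P)$ has diameter at most $CMT^6w_i$.

Lemma 3.6 now gives $|\Omega\cap F^{-1}(P)|\le CM^{m+1}|P|$. Summing over the cubes that meet $F(\Omega)$, we obtain $|\Omega|\le2|\Omega_i|\le CM^{m+1}|Q|$. ∎

### E. Proof of Theorem 3.1

Let $S_0$ be the set of $z\in\mathbb Z^m$ for which $z+[0,1)^m$ meets $E_0$. By Lemma 3.3, $|S_0|\le Cw_n^{m-\alpha}$.

Enclose $S_0$ in a half-open lattice cube whose side is a power of two and at most $Cw_n$. Subdivide it dyadically down to unit cubes. Let $S$ consist of all lattice points on the edges of those dyadic cubes that contain a point of $S_0$. Summing over dyadic side lengths $r$,
$$|S|\le C\sum_r r\min\{w_n^{m-\alpha},(w_n/r)^m\}\le C_2w_n^{m-\alpha/2}.$$

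A dyadic cube shares a vertex with its parent, and touching dyadic cubes of equal size share a vertex. Thus $S$ is connected by lattice edges. Moreover, any $z,z'\in S_0$ are joined in $S$ by at most $C_3\|z-z'\|$ edges: ascend from each point to cubes of side comparable to $\|z-z'\|$.

Place the agents at $(R/2)S$. This configuration is admissible, and lattice neighbors are linked. Let $x_z$ denote the positions at any time of a safe motion. The map $z\mapsto x_z/(C_3R)$ is 1-Lipschitz on $S_0$. By Kirszbraun's theorem it extends to a 1-Lipschitz map $F$ on $\mathbb R^m$.

The points $F(z)$, $z\in S_0$, are $1/(C_3K)$-separated. So the hypothesis of Proposition 3.4 holds with $M=CK^m$. We use this value of $M$ in the construction.

Suppose all agents lie within $\rho$ of some point. Each of the $b^m-1$ subtiles of $[0,w_n)^m$ other than the hole contains a point of $S_0$. Hence $(H_{n-1})$ gives
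$$w_n^m/2\le CT(\rho/R+w_{n-1})^m,\qquad\text{so}\qquad\rho\ge cRw_nT^{-1/m}.$$

Finally, $b\le K^C$ and $\alpha\ge K^{-C}$. Given $N$, take the largest $n\ge1$ with $C_2w_n^{m-\alpha/2}\le N$. Attach any remaining agents along an outward lattice ray. By maximality of $n$,
$$w_n\ge cb^{-1}N^{1/m+\alpha/(2m^2)},$$
and the theorem follows. If no such $n$ exists, then $N\le K^C$, and the trivial bound $\rho\ge d/2$ suffices after enlarging $C$. ∎

**Remark 3.8.** The proof yields a connected $N$-point subset of $\mathbb Z^m$ with the following property. Every injection into $\mathbb Z^m$ that sends lattice neighbors to points at distance less than $K$ has an image of diameter at least $K^{-C}N^{1/m+K^{-C}}$. So the negative answer to Feige's question in [7] persists when the target cube is polynomially larger and only neighbors are constrained.

## IV. Swarm Tracking with Small Error for Single-Integrator Dynamics

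Consider agents $\dot x_i=u_i$ with the costs of [1]:
$$\nabla f_i(x,t)=\sigma x+g_i(t),\qquad\sigma>0.$$
Each $g_i$ is continuously differentiable. The minimizer of $\sum_if_i$ is $x^*=-\sum_ig_i/(N\sigma)$.

Each agent receives a planned offset $p_i(t)$, computed once from the initial configuration. The offsets sum to zero, and $p_i(0)=x_i(0)-\bar x(0)$, where $\bar x$ is the center of the swarm. With $y_i=x_i-p_i$, the control input is
$$u_i=\dot p_i-y_i-\frac{g_i+\dot g_i}{\sigma}-\beta\sum_{j\in N_i(0)}\operatorname{sgn}(y_i-y_j).\tag{10}$$
This is a fixed-gain form of the signum algorithm of [2], applied to the variables $y_i$. Solutions are understood in the sense of Filippov.

**Theorem 4.1.** There is $K_0=K_0(m)$ such that the following holds for $K\ge K_0$ and every admissible configuration. Suppose
$$\beta\ge\frac N\sigma\sup_{i,j,t}\|g_i+\dot g_i-g_j-\dot g_j\|_\infty .$$
Then there are offsets, constant after a finite time, for which the motion under (10) is safe, $\bar x-x^*\to0$ exponentially, and
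$$\limsup_{t\to\infty}\max_i\|x_i(t)-x^*(t)\|\le Cd\,N^{1/m+CK^{-m}}.\tag{11}$$

*Proof.* Put $a=Kd/2$. We construct a piecewise linear motion from any $a$-separated configuration into a ball whose radius satisfies (11). Every distance will stay between $d$ and its initial value. Decreasing $K$ if necessary, we may assume $K\le K_0N^{1/m}$, because $N^{CK^{-m}}$ is already bounded at that value.

Put $\ell=\lfloor K/(32\sqrt m)\rfloor$, $h=2d\ell$ and $M_1=\ell^m/2^{m+1}$. Let $\rho$ be a positive multiple of $h$, to be chosen below.

**Random distortion.** Fix a Lipschitz function $\chi$ that equals one on $[-1/2,1/2]^m$ and is supported in $(-1,1)^m$. Let $\xi_v$, $v\in\mathbb Z^m$, be independent and uniform in $[0,2\rho)^m$. For a large constant $C_4$, the map
$$\psi(z)=\sum_v\chi\big(z/(C_4\rho)-v\big)\xi_v$$
is $1/2$-Lipschitz. Move the agents linearly to $z_i=x_i(0)/4$, and then linearly to $z_i'=z_i+\psi(z_i)$. Distances stay at least $a/8$ and never exceed their initial values. They end at most $3/8$ of those values.

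Each $z_i'$ is uniform modulo $2\rho$. Fix one class, modulo $2\rho$, of grid cubes of side $h$. Let $Y$ count the points $z_i'$ in it. Its mean is $\bar Y=N(h/2\rho)^m$.

The points $z_i$ in one block $C_4\rho(v+[-1/2,1/2)^m)$ contribute at most $C$ to $Y$. Indeed, their images are $h$-separated and have diameter at most $C\rho$. Blocks whose indices agree modulo three contribute independently. Hölder's inequality over these $3^m$ families gives
$$\mathbb E\,e^{tY/C_5}\le\exp\big((e^t-1)\bar Y/C_5\big).$$
Hence, for $\bar Y\le M_1$,
$$\mathbb P(Y\ge M_1)\le(e\bar Y/M_1)^{k},\qquad k=M_1/C_5.$$
For large $K_0$ we have $k\ge2$ and $M_1>e$.

Take the least $\rho$ with $e\bar Y/M_1\le N^{-2/k}$. There are $N/\bar Y$ classes, so the probability that some class has $Y\ge M_1$ is at most $e/M_1<1$. Fix a $\psi$ for which none does. By the choice of $\rho$,
$$\rho\le h+h(eN^{1+2/k}/M_1)^{1/m}\le CdN^{1/m+CK^{-m}}.$$

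**Folding.** Let $\zeta(t)=t$ for $t\le0$ and $\zeta(t)=\operatorname{dist}(t,2\rho\mathbb Z)$ for $t\ge0$, applied coordinatewise. For each integer $n$, define the reference points $\zeta(z_i'+nh\mathbf 1)$. We may assume that none lies on the boundary of a grid cube.

For very negative $n$, these points are a translate of the current configuration, and we translate the swarm there. For large $n$ they lie in $[0,\rho]^m$. For every $n$, each grid cube contains at most $2^mM_1=\ell^m/2$ of them.

**Collision avoidance.** Call the points of $d\mathbf 1+2d\mathbb Z^m$ *sites*. Each grid cube contains $\ell^m$ sites. First move all agents to their nearest sites. This is safe because $a/8-2\sqrt m\,d\ge d$.

When $n$ increases by one, each reference point passes to the same cube or a touching one. Move the agents one at a time to free sites in their new cubes. A free site exists, since at most $\ell^m/2$ agents are assigned to a cube before the step and at most $\ell^m/2$ after it.

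The moving agent goes diagonally to a nearest point of $2d\mathbb Z^m$. It follows edges of that lattice within the smallest box containing the two cubes, and enters its new site diagonally. It remains at least $d$ from every other site.

Throughout, every agent is within $2\sqrt m\,h\le a/4$ of its reference point at the start of the step. Since $\zeta$ is 1-Lipschitz, a pair with initial distance $\delta\ge a$ remains within $3\delta/8+a/2\le\delta$.

**Tracking.** Let $p_i(t)$ be this motion with its center subtracted. Put $e_i=y_i-\bar x$ and $\phi_i=-(g_i+\dot g_i)/\sigma$, and let $\bar\phi$ be the mean of the $\phi_i$. Then $e_i(0)=0$, and
$$\frac{d}{dt}\frac12\sum_i\|e_i\|^2\le\sum_ie_i^T(\phi_i-\bar\phi)-\beta\sum_{\{i,j\}\in\mathcal G(0)}\|e_i-e_j\|_1\le0.$$
The last inequality holds because $\mathcal G(0)$ is connected, so each $\|e_i\|_1$ is at most the sum over the edges.

Thus $x_i=\bar x+p_i$ at all times, and the motion is safe. The signum terms cancel in pairs, so $\frac{d}{dt}(\bar x-x^*)=-(\bar x-x^*)$. This proves (11). ∎

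**Remark 4.2.** The same bound holds for double integrators with equal initial velocities, if $g_i\in C^2$ and the differences of $g_i+\dot g_i+\ddot g_i$ are bounded. Reparametrize the plan to be $C^2$, stopping at its ends and corners, and use
$$u_i=\ddot p_i-\dot y_i-y_i-\frac{g_i+\dot g_i+\ddot g_i}{\sigma}-\beta\sum_{j\in N_i(0)}\operatorname{sgn}(\dot y_i-\dot y_j).$$
For large $\beta$, the estimate above applied to $\sum_i(\|e_i\|^2+\|\dot e_i\|^2)$ gives $e_i\equiv0$. The center error $z=\bar x-x^*$ satisfies $\ddot z+\dot z+z=0$.

## V. Discussion

For $K\ge K_0$ and the costs of Section IV, let $\rho(N,K)$ be the best asymptotic individual error attainable by a safe motion from the worst admissible configuration. Theorems 3.1 and 4.1 give
$$K^{-C}N^{1/m+K^{-C}}\le\rho(N,K)/d\le CN^{1/m+CK^{-m}}.$$
The exact power of $K$ in the exponent is not determined here. The constants in the lower bound are large, so it is a statement about scaling and would not be visible in a small simulation.

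The lower bound concerns algorithms that retain every initial link, as the potentials of [1], [4] are designed to do. It does not apply to algorithms that stay connected by exchanging links. The upper bound requires central planning and initial spacing of order $R$, and its completion time has not been optimized.

## VI. Conclusions

For well-spaced swarms with a large ratio $K=R/d$, the individual error bound $NR$ of [1] can be reduced to $CdN^{1/m+CK^{-m}}$ by a planned motion that keeps every initial link. For no fixed $K\ge2$ can the worst-case error be reduced to the packing order $dN^{1/m}$. Some initial configurations force an additional power of $N$ under every control law that keeps those links and avoids collisions.
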